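# A Short Proof of the Consistency Rates of Yu's Nearest Neighbor Density Estimator for Negatively Dependent Samples

Claude

*Autonomous unpublished manuscript*

Let $\{X_n : n\ge1\}$ be negatively dependent, with a common density $f$ that is Lipschitz at a point $x$. We give a short, self-contained proof of the weak and strong consistency rates that Zeng and Wu obtained for Yu's estimator of $f(x)$. Both rates follow from one tail bound, which rests on Markov's inequality for a count of tuples. When $f(x)>0$, as the original proof tacitly assumes, no hypothesis is added. When $f(x)=0$, the printed statements are false in general. Our proof covers this case under one more condition on the rate, and an example shows that the condition cannot be weakened.

## 1. Introduction and Lemmas

Yu [1] proposed estimating a density at $x$ from the $m_n$ nearest observations on each side of $x$. Let $X_{(1)}\le\dots\le X_{(n)}$ be the ordered sample, and let $K$ be the number of observations in $(-\infty,x]$. The estimator is

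$$
f_n(x)=\begin{cases}\dfrac{2m_n}{n\,(X_{(K+m_n)}-X_{(K-m_n+1)})}, & m_n\le K\le n-m_n,\\[2mm] 0, & \text{otherwise.}\end{cases}\tag{1.1}
$$

This is formula (1.1) of [2], with $j=K-m_n$. Let $L_n$ and $R_n$ be the distances from $x$ to its $m_n$th nearest observation in $(-\infty,x]$ and in $(x,\infty)$, respectively. Ties are counted with multiplicity, and a distance is $\infty$ if its side has fewer than $m_n$ observations. With $1/\infty=0$, both cases of (1.1) become

$$
f_n(x)=\frac{2m_n}{n(L_n+R_n)}.\tag{1.2}
$$

Nearest neighbor density estimates have been studied under many sampling assumptions. For independent data, see Loftsgaarden and Quesenberry [3], Moore and Yackel [4], and Devroye and Wagner [5]. For dependent data, see Liu and Zhang [6] on mixing samples, Wang and Hu [7] on widely orthant dependent samples, and Wang and Wu [8] on $m$-extended negatively dependent samples. Gao, Hou, and Lin [9] study the neighbor distances themselves under strong mixing. The rates for (1.1) under negative dependence are due to Zeng and Wu [2]. Theirs is the only proof of those two theorems known to us, and it is the one with which we compare ours.

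Zeng and Wu split the error into two boundary events and four interior events. They then quote two results: preservation of negative dependence under monotone maps, and a Bernstein inequality for negatively dependent sums. The proof below simplifies this in three ways.

- Both quoted results are replaced by a direct count from the definition. No moment generating function or variance estimate is needed.
- The boundary events need no treatment, because an infinite distance in (1.2) is just a distance that is too large.
- One bias estimate serves for both sides of $x$ and both signs of the error.

The underlying devices are known. Comparing a nearest neighbor estimate with counts in fixed windows is classical [4], and we follow [2] in using one-sided windows and reducing them to half-lines. Bounding a tail by counting tuples is the method of Schmidt, Siegel, and Srinivasan [10]; see also Linial and Luria [11]. Chernoff bounds for negatively correlated indicators go back to Panconesi and Srinivasan [12]. Our contribution is the shorter argument and the correction at zeros of $f$.

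We use one definition and one lemma.

**Definition 1.1** (see [2]). A sequence $\{X_n:n\ge1\}$ is *negatively dependent* (ND) if, for every finite index set $S$ and all real $x_i$,

$$
\begin{aligned}
P(X_i\le x_i\text{ for all }i\in S)&\le\prod_{i\in S}P(X_i\le x_i),\\
P(X_i> x_i\text{ for all }i\in S)&\le\prod_{i\in S}P(X_i> x_i).
\end{aligned}\tag{1.3}
$$

**Lemma 1.2.** *Let $\{X_n:n\ge1\}$ be ND with common law $\mu$, and put $\mu_n(A)=n^{-1}\#\{i\le n:X_i\in A\}$. For every interval $J=(v,w]$ and every $u>0$,*

$$
P\bigl(|\mu_n(J)-\mu(J)|\ge4u\bigr)\le4\cdot2^{-nu^2}.\tag{1.4}
$$

*Proof.* We may assume $u\le1$, since otherwise the event is empty. On this event, $|\mu_n-\mu|$ is at least $2u$ at $(-\infty,v]$ or at $(-\infty,w]$. Hence $\mu_n(H)\ge\mu(H)+2u$ for some $H$ among these two half-lines and their complements.

Fix one of the four half-lines $H$, and put $q=\mu(H)$, $N=n\mu_n(H)$, and $k=\lceil nu\rceil$. The product $N(N-1)\cdots(N-k+1)$ counts the ordered $k$-tuples of distinct indices whose observations all lie in $H$. By (1.3), its mean is at most $(nq)^k$. If $N\ge n(q+2u)$, each of its factors exceeds $n(q+u)$. Markov's inequality therefore gives

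$$
P\bigl(\mu_n(H)\ge q+2u\bigr)\le\Bigl(\frac q{q+u}\Bigr)^k\le(1+u)^{-nu}\le2^{-nu^2},
$$

where we used $q\le1$ and $1+u\ge2^u$ on $[0,1]$. Summing over the four half-lines proves (1.4). $\square$

## 2. Main Results

Throughout this section, $\{X_n:n\ge1\}$ is ND with common law $\mu$ and density $f$. We assume that $f$ is locally Lipschitz at $x$: for some $M,\delta>0$,

$$
|f(y)-f(x)|\le M|y-x|\qquad\text{whenever }|y-x|<\delta.
$$

**Theorem 2.1.** *In this setting, let the positive integers $m_n$ and positive numbers $\tau_n$ satisfy*

$$
\tau_n\to0,\qquad\frac{m_n}{n\tau_n}\to0,\qquad\frac{\tau_n^2m_n^2}{n}\to\infty.\tag{2.1}
$$

*If $f(x)=0$, assume also that*

$$
\frac{m_n}{n\tau_n^2}\to0.\tag{2.2}
$$

*Then, for every $\varepsilon>0$,*

$$
P\bigl(|f_n(x)-f(x)|>\varepsilon\tau_n\bigr)\to0.\tag{2.3}
$$

**Theorem 2.2.** *Suppose that the hypotheses of Theorem 2.1 hold and that*

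$$
\frac{\tau_n^2m_n^2}{n\ln n}\to\infty.\tag{2.4}
$$

*Then $|f_n(x)-f(x)|=o(\tau_n)$ almost surely.*

For $f(x)>0$, these are Theorems 2.1 and 2.2 of [2]. The assumptions $m_n\to\infty$ and $0<P(X_1\le x)<1$ made there need not be imposed separately. Positivity of $f(x)$ is not stated in [2], but the proof there divides by $f(x)$, for instance in its display (2.11). Example 2.3 shows that the case $f(x)=0$ does require (2.2).

*Proof of Theorem 2.1.* Write $a=f(x)$ and $t=\varepsilon\tau_n$. We must bound the probability that $f_n(x)$ lies above $a+t$ or below $a-t$. Since $f_n(x)\ge0$, only positive levels matter. For each positive $c\in\{a+t,\,a-t\}$, put

$$
r=\frac{m_n}{nc},\qquad\text{so that}\qquad f_n(x)=c\cdot\frac{2r}{L_n+R_n}.
$$

We have $r=o(\tau_n)$. This follows from (2.1) when $a>0$, since then $c\to a$, and from (2.2) when $a=0$, since then $c=\varepsilon\tau_n$. Thus $r<\delta$ and $Mr\le t$ for all large $n$, and both windows $J=(x-r,x]$ and $J=(x,x+r]$ satisfy

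$$
|\mu(J)-ar|\le\frac{Mr^2}2\le\frac{rt}2.\tag{2.5}
$$

On the other hand, whether or not $L_n$ and $R_n$ are finite,

$$
\begin{aligned}
f_n(x)>c=a+t&\ \Longrightarrow\ \min(L_n,R_n)<r\ \Longrightarrow\ \mu_n(J)\ge m_n/n=ar+rt,\\
f_n(x)<c=a-t&\ \Longrightarrow\ \max(L_n,R_n)>r\ \Longrightarrow\ \mu_n(J)<m_n/n=ar-rt,
\end{aligned}
$$

in each case for at least one of the two windows. By (2.5), that window has $|\mu_n(J)-\mu(J)|\ge rt/2$.

There are at most two levels, each with two deterministic windows. Applying Lemma 1.2 to each window, with $u=rt/8\ge m_nt/(8n(a+t))$, we obtain for all large $n$

$$
P\bigl(|f_n(x)-f(x)|>\varepsilon\tau_n\bigr)\le16\cdot2^{-\lambda_n},\qquad
\lambda_n=\frac{\varepsilon^2}{64(a+\varepsilon\tau_n)^2}\cdot\frac{\tau_n^2m_n^2}{n}.\tag{2.6}
$$

By (2.1), $\lambda_n\to\infty$. $\square$

*Proof of Theorem 2.2.* By (2.4), $\lambda_n/\ln n\to\infty$, so the probabilities in (2.6) are summable for every $\varepsilon>0$. Apply the Borel–Cantelli lemma with $\varepsilon=1,\frac12,\frac13,\dots$. $\square$

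The following example is not used in the proofs. It shows that (2.2) cannot be weakened.

**Example 2.3.** Let $x=0$, and take any ND sequence, for instance an independent one, with density $f(y)=|y|$ on $[-1,1]$. Assume (2.1). We show that (2.3) then implies (2.2).

Put $h=m_n/n$ and $r=2\sqrt h$. By (2.1), $h\to0$ and $nh^2\to\infty$. For large $n$, each of $(-r,0]$ and $(0,r]$ has mass $r^2/2=2h$. By Lemma 1.2 with $u=h/4$, both intervals contain at least $m_n$ observations with probability tending to one. On that event $L_n,R_n\le r$, and hence

$$
P\Bigl(f_n(0)\ge\tfrac12\sqrt{m_n/n}\Bigr)\to1.
$$

So (2.3) can hold for every $\varepsilon>0$ only if $\sqrt{m_n/n}=o(\tau_n)$, which is (2.2).

In particular, take $m_n=\lceil n^{4/5}\rceil$ and $\tau_n=n^{-1/10}$. Then (2.1) and (2.4) hold, $m_n\to\infty$, $P(X_1\le0)=1/2$, and $f$ is Lipschitz at $0$. Every hypothesis printed in [2] is therefore satisfied. But $m_n/(n\tau_n^2)\to1$, so the conclusions of both theorems fail.

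## References

[1] J. Yu, "Consistency of an alternative nearest neighbor probability density function estimator," Statistical Research Report, University of Umeå, 1986, as cited in [2].

[2] X. Zeng and Q. Wu, "The rate of strong consistency of the nearest neighbor density estimator for negatively dependent random variables," *ISRN Applied Mathematics*, vol. 2012, 2012.

[3] D. O. Loftsgaarden and C. P. Quesenberry, "A nonparametric estimate of a multivariate density function," *Annals of Mathematical Statistics*, vol. 36, no. 3, pp. 1049–1051, 1965.

[4] D. S. Moore and J. W. Yackel, "Consistency properties of nearest neighbor density function estimators," *Annals of Statistics*, vol. 5, no. 1, pp. 143–154, 1977.

[5] L. P. Devroye and T. J. Wagner, "The strong uniform consistency of nearest neighbor density estimates," *Annals of Statistics*, vol. 5, no. 3, pp. 536–540, 1977.

[6] Y. Liu and Y. Zhang, "The consistency and asymptotic normality of nearest neighbor density estimator under α-mixing condition," *Acta Mathematica Scientia Series B*, vol. 30, no. 3, pp. 733–738, 2010.

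[7] X. Wang and S. Hu, "The consistency of the nearest neighbor estimator of the density function based on WOD samples," *Journal of Mathematical Analysis and Applications*, vol. 429, no. 1, pp. 497–512, 2015.

[8] W. Wang and Y. Wu, "Consistency of nearest neighbor estimator of density function for m-END samples," *Brazilian Journal of Probability and Statistics*, vol. 36, no. 2, pp. 369–384, 2022.

[9] Y. Gao, Y. Hou, and Z. Lin, "Nearest-neighbor radii under dependent sampling," arXiv:2605.14343, 2026.

[10] J. P. Schmidt, A. Siegel, and A. Srinivasan, "Chernoff–Hoeffding bounds for applications with limited independence," *SIAM Journal on Discrete Mathematics*, vol. 8, no. 2, pp. 223–250, 1995.

[11] N. Linial and Z. Luria, "Chernoff's inequality – a very elementary proof," arXiv:1403.7739, 2014.

[12] A. Panconesi and A. Srinivasan, "Randomized distributed edge coloring via an extension of the Chernoff–Hoeffding bounds," *SIAM Journal on Computing*, vol. 26, no. 2, pp. 350–368, 1997.
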